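# The Worst-Case Imbalance of Greedy Vector Balancing Is $\Theta(1/\delta)^{d-1}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy vector balancing gives each arriving vector the sign that opposes the running sum. It is the simplest price-based rule for a long-term balance objective, and it is also the perceptron update. For a finite set of unit vectors in $\mathbb R^d$ with separation $\delta$, Czerwiński et al. (2026) proved an upper bound of $(2/\delta)^{d-1}$ on the running sum and a lower bound of $\sqrt{d/2}/\delta$, and asked to close the gap. We close it up to the constant in the base. First, for all $d\ge2$ and $\delta\le 1/32$, we construct at most $2d-1$ vectors that drive the sum to $\frac1{20}(6\delta)^{-(d-1)}$, however ties are broken. Exponential growth in $d$ persists for every fixed $\delta<1$. Then, by splitting the sum into a price and a memory term, we improve the upper bound to $3\delta^{-(d-1)}$ for $\delta\le1/2$. Finally, we show that the worst case on Boolean vectors is $d^{(1/2+o(1))d}$, and that our bounds also govern the total movement of successive hyperplane projections.

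## 1 Introduction

A standard way to control a cost that depends on an entire action sequence is to maintain a price proportional to the accumulated imbalance and to act against it. When the only action is to choose the sign of an arriving vector, this is greedy vector balancing. The same iteration describes the perceptron and underlies the analysis of herding [7].

For arbitrary unit vectors, the greedy sum can reach $\sqrt T$ in $T$ rounds. For vectors from a finite set, it stays bounded [5, 15]. Czerwiński, Dadush, Ergen, Ghosh, Lasota and Orlikowski [8] quantified this in terms of the separation $\delta$, the least nonzero distance from an input vector to a span of input vectors. Their upper bound is exponential in the dimension, their lower bound is polynomial, and they pose closing the gap as an open question.

Our approach has a parallel in the work of Li, Han, Wierman and Ren [13] on fairness-regularized online optimization. Their algorithm FairOBD responds both to a price for the long-term cost and to a memory term created by switching costs. Their analysis passes through an intermediate benchmark and pays for the effect of the memory with a quadratic slack.

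Greedy balancing has no switching cost, but it has the same structure. Fix a subspace $U$ spanned by input vectors. The component of the sum orthogonal to $U$ is a price, which stays fixed while vectors from $U$ arrive. The component inside $U$ is a memory, which can overrule that price. The open question thus becomes one of how much memory the adversary can build up and reuse.

**Contributions.** Our main bounds are as follows.

| | Bound from [8] | This paper |
|---|---|---|
| Lower bound, $\delta\le1/32$ | $\sqrt{d/2}/\delta$ | $\frac1{20}(6\delta)^{-(d-1)}$ |
| Upper bound, $\delta\le1/2$ | $(2/\delta)^{d-1}$ | $3\delta^{-(d-1)}$ |

In particular, the exponent $d-1$ is optimal in every dimension (Theorems 4.1 and 5.2). No fixed separation $\delta<1$ prevents exponential growth, even for linearly independent vectors (Theorem 4.2).

The upper bound also has a form in terms of volumes, which determines the worst case on Boolean vectors (Theorem 5.3). Lastly, we relate the two kinds of cost studied in [13]: the worst long-term imbalance of a relaxed greedy rule equals the worst switching cost of a sequence of projected prices (Theorem 5.4).

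## 2 Related Works

**Vector balancing and the perceptron.** Balancing games go back to Spencer [18] and, for finite vector sets, to Bárány [4]. Boundedness of the greedy sum is the perceptron cycling theorem of Minsky and Papert [15] and Block and Levin [5]. Amaldi and Hauser [2] made it quantitative, and Harks [11] studies robust extensions. The closest work is [8]. Induction over subspaces spanned by the input is a classical ingredient of this line, and our upper bound is a sharpening of it. Large weights for *separable* Boolean data are due to Håstad [12] and Alon and Vũ [1]. Our Boolean lower bound is a short reduction to [1].

**Online optimization with long-term costs.** Prices updated by the per-round imbalance are used by Neely [16] and by Balseiro, Lu and Mirrokni [3]. Goel et al. [9] use a quadratic slack to pay for switching costs, and Li et al. [13] combine the two techniques. Our treatment of price and memory resembles theirs.

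**Products of projections.** Meshulam [14] proved that arbitrary products of projections onto finitely many affine subspaces have bounded orbits. Güntürk and Thao [10] proved that products of projections onto finitely many subspaces have finite path length under a regularity condition. For hyperplanes, we determine how this length depends on $d$ and $\delta$.

## 3 Problem Formulation

Let $V\subset\mathbb R^d$ be finite and let $s_0=0$. In round $t$, the adversary presents $v_t\in V$, and greedy chooses $x_t\in\{-1,1\}$ with

$$
x_t\langle s_{t-1},v_t\rangle\le0,\qquad s_t=s_{t-1}+x_tv_t. \tag{1}
$$

Ties are broken by a deterministic rule that may depend on the history. The **worst-case imbalance** $G(V)$ is the supremum of the Euclidean norm $\|s_t\|$ over all input sequences and all $t$. All our bounds hold for every tie-breaking rule.

Rule (1) is an instance of FairOBD. In the notation of [13], take $A_t=v_t$, actions in $[-1,1]$, fairness cost $\|\cdot\|$, the Euclidean reference function, $\kappa_1=0$, $\lambda_2=0$, and no hitting or switching cost. As long as $\|\kappa_t\|<1$, the price is $\kappa_t=\eta s_{t-1}$ and the greedy sign is an optimal action.

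### 3.1 Assumptions

**Assumption 3.1.** Except in Theorem 5.3, $V$ is a nonempty set of unit vectors. Its **separation** is

$$
\delta_V=\min\{\operatorname{dist}(v,\operatorname{span}S):\ S\subseteq V,\ v\in V\setminus\operatorname{span}S\}\in(0,1].
$$

This is the $\delta$-distance parameter of Brunsch and Röglin [6].

## 4 The Hardness of Greedy Balancing

**Theorem 4.1.** *For every $d\ge2$ and $0<\delta\le1/32$, there is a set $V\subset\mathbb R^d$ of at most $2d-1$ unit vectors with $\delta_V\ge\delta$ and*

$$
G(V)\ge\frac1{20}\Bigl(\frac1{6\delta}\Bigr)^{d-1}.
$$

The proof is in Appendix A.1. Suppose the adversary can repeatedly create a memory of size $r$ along a vector $p$. Tilt $p$ by a small angle $\varepsilon$ into a new dimension. The memory overrules the price in that dimension until the price reaches about $r/\varepsilon$. One further vector in the same plane converts half of this price into memory along the tilted vector, and the process repeats. The gains multiply over all $d-1$ new dimensions, while the separation stays above $\varepsilon/2$.

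The loss is due to the greedy rule itself. On the same set, alternating the signs of the copies of each vector keeps the sum at most $2d-1$.

**Theorem 4.2.** *For every $\delta\in(0,1)$ there is $K_\delta>0$ such that, for every $d$, some basis $V$ of $\mathbb R^d$ consisting of unit vectors satisfies $\delta_V\ge\delta$ and*

$$
G(V)\ge K_\delta\,2^{(1-\delta)d/8}.
$$

Here each vector is only weakly correlated with the others, but the adversary can align many weak correlations. The proof is in Appendix A.2. By comparison, an orthonormal basis has $\delta_V=1$ and $G(V)=\sqrt d$.

## 5 Separating the Price from the Memory

### 5.1 Potential Design

We analyze a larger class of sequences.

**Definition 5.1.** Let $\tau>0$. A sequence $s_0,s_1,\dots$ is **$\tau$-admissible** if each step has the form

$$
s_t=s_{t-1}+\mu_tv_t,\qquad \mu_t>0,\quad v_t\in\pm V,\quad \langle s_t,v_t\rangle\le\tau .
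$$

Greedy sequences are $1$-admissible, even if the adversary may shorten the vectors. The Kaczmarz iteration, which projects onto hyperplanes $\langle s,v\rangle=b$ with $v\in V$ and $|b|\le\tau$ in any order, is $\tau$-admissible after stationary steps are removed.

#### 5.1.1 Decomposing the running sum

A **flat** is a subspace spanned by a subset of $V$, including $\{0\}$. For a flat $U$, the **price** $\kappa_U(s)$ is the orthogonal projection of $s$ onto $U^\perp$. The **memory** is $s-\kappa_U(s)\in U$.

Our intermediate benchmark is the rule that sees only the price and never moves in a direction that increases its norm. We will choose $U$ so that the memory cannot make an admissible step violate this rule.

#### 5.1.2 Balancing the price and the memory

For linearly independent $b_1,\dots,b_k\in V$, put $a_j=\operatorname{dist}(b_j,\operatorname{span}(b_1,\dots,b_{j-1}))$ and

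$$
\omega(b_1,\dots,b_k)=\sum_{i=1}^k\ \prod_{j=i}^k\frac1{a_j}. \tag{2}
$$

Let $w(U)$ be the maximum of $\omega$ over the ordered bases of $U$ drawn from $V$, with $w(\{0\})=0$. Let $W(V)=\max_Uw(U)$. The potential is

$$
\Phi(s)=\max_{U}\Bigl\{\|\kappa_U(s)\|^2+\tau^2w(U)^2\Bigr\}. \tag{3}
$$

The second term is the quadratic slack that pays for the memory. At a maximizing flat, comparison with $\{0\}$ shows that the memory is small. Comparison with larger flats shows that the price is large along every vector outside the flat.

### 5.2 Performance Analysis

The proofs for this section are in Appendix B.

**Theorem 5.2.** *Every $\tau$-admissible sequence satisfies $\|s_t\|^2\le\|s_0\|^2+\tau^2W(V)^2$. In particular,*

$$
G(V)\le W(V)\le\min\Bigl\{d,\ 1+\frac1{1-\delta_V}\Bigr\}\,\delta_V^{-(d-1)},
$$

*where $1/0=\infty$. Moreover, $W(V)\le d/\nu_V$, where $\nu_V$ is the least volume of a parallelepiped spanned by linearly independent vectors of $V$.*

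Since $d\le2^{d-1}$, this is never weaker than the bound of [8]. Together with Theorem 4.1, it gives, for all $d\ge2$ and $\delta\le1/32$,

$$
\frac1{20}(6\delta)^{-(d-1)}\ \le\ \sup_{V:\ \delta_V\ge\delta}G(V)\ \le\ 3\,\delta^{-(d-1)}. \tag{4}
$$

With Theorem 4.2 as well, the exponential growth rate of this supremum in $d$ is $\Theta(\log(1/\delta))$ on the whole range $0<\delta<1$.

**Theorem 5.3.** *If $V\subset\mathbb Z^d$ consists of nonzero vectors of norm at most $\Delta$, then $G(V)\le d\,\Delta^{d+1}$. For $V=\{0,1\}^d\setminus\{0\}$,*

$$
d^{(1/2-o(1))d}\le G(V)\le d^{(d+3)/2}.
$$

The normalized Boolean vectors have separation at most $d^{-(1/2-o(1))d}$ by [1], so the bound $(2/\delta)^{d-1}$ is $d^{\Omega(d^2)}$ here. Every perceptron update is a step of (1). Hence the weights of a perceptron started at zero on arbitrary, possibly inseparable, Boolean data never exceed $d^{(1/2+o(1))d}$, the size that separable data can already require [1, 12].

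For the last result, start from a unit price vector and project it successively onto hyperplanes $v^\perp$ with $v\in V$, in any order. Let $\Lambda(V)$ be the supremum of its total switching cost, measured as the sum of the Euclidean step lengths.

**Theorem 5.4.** *$\Lambda(V)$ equals the supremum of $\|s_t\|$ over all $1$-admissible sequences with $s_0=0$. Consequently $G(V)\le\Lambda(V)\le W(V)$, and (4) also holds with $\Lambda$ in place of $G$.*

## 6 Conclusion

The worst-case imbalance of greedy vector balancing is $\Theta(1/\delta)^{d-1}$ for $\delta\le1/32$, and it is exponential in $d$ for every fixed $\delta<1$. This answers the question of [8]. Both directions come from viewing the greedy rule as a nested family of price rules with memory.

## 7 Limitation and Impact Statements

The constant in the base of (4) lies between $1/6$ and $1$, and we do not determine it. The bound $W(V)$ can be loose for individual sets. Our lower bounds use long adversarial sequences and say nothing about random arrivals. The work is theoretical and includes no experiments.

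## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

[2] E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Math. Oper. Res.*, 2005.

[3] S. Balseiro, H. Lu, and V. Mirrokni. Regularized online allocation problems: Fairness and beyond. *ICML*, 2021.

[4] I. Bárány. On a class of balancing games. *J. Combin. Theory Ser. A*, 1979.

[5] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.

[6] T. Brunsch and H. Röglin. Finding short paths on polytopes by the shadow vertex algorithm. *ICALP*, 2013.

[7] Y. Chen and M. Welling. Herding as a learning system with edge-of-chaos dynamics. arXiv:1602.03014, 2016.

[8] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.

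[9] G. Goel, Y. Lin, H. Sun, and A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *NeurIPS*, 2019.

[10] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv preprint, 2019.

[11] T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

[12] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.

[13] P. Li, Y. Han, A. Wierman, and S. Ren. Fairness-regularized online optimization with switching costs. *NeurIPS*, 2025.

[14] R. Meshulam. On products of contractions. *Discrete Math.*, 1996.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[16] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. *CDC*, 2010.

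[17] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[18] J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.

# Appendix

## A Proof of the Lower Bounds

Write $s$ for the current sum. For $r\ge0$ and $S\subseteq V$, call a vector $u$ **$r$-forceable with $S$** if the following holds. From every $s\in\mathbb R^d$ and for each $\sigma\in\{-1,1\}$, the adversary can reach $\sigma\langle s,u\rangle\ge r$ by presenting finitely many vectors of $S$, however ties are broken.

Negating the sum and all signs preserves (1), so it suffices to check $\sigma=1$. Every $v\in V$ is $0$-forceable with $\{v\}$: present $v$ while $\langle s,v\rangle<0$. If a unit vector is $r$-forceable with $V$, then $G(V)\ge r$.

**Lemma A.1 (memory overrules price).** *Let $u$ be $r$-forceable with $S$. Let $e$ be a unit vector orthogonal to $u$ and to $S$, and suppose $p=\gamma u+\varepsilon e\in V$ with $\gamma,\varepsilon>0$. Then $e$ is $(\gamma r/\varepsilon)$-forceable with $S\cup\{p\}$.*

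*Proof.* Let $h=\langle s,e\rangle$. While $h<\gamma r/\varepsilon$, use $S$ to force $\langle s,u\rangle\le-r$. This leaves $h$ unchanged, so $\langle s,p\rangle\le-\gamma r+\varepsilon h<0$. Now present $p$. Greedy adds it, and $h$ increases by $\varepsilon$. The loop therefore terminates. ∎

### A.1 Proof of Theorem 4.1

Set

$$
\varepsilon=2\delta\le\tfrac1{16},\qquad \gamma=\sqrt{1-\varepsilon^2}>0.99,\qquad \rho=\gamma+\varepsilon\in[1,1+\varepsilon],\qquad m=\Bigl\lceil\frac1{4\varepsilon}\Bigr\rceil\ge4 .
$$

Let $e_1,\dots,e_d$ be the standard basis. Define the unit vectors

$$
p_1=e_1,\qquad p_{k+1}=\gamma p_k+\varepsilon e_{k+1},\qquad c_k=\frac{p_k-e_{k+1}}{\sqrt2}\qquad(1\le k<d),
$$

and put

$$
V=\{p_1,\dots,p_d\}\cup\{c_k:\ 1\le k<d,\ m\nmid k\},\qquad V_k=V\cap\operatorname{span}(e_1,\dots,e_k).
$$

**Step 1: the separation is at least $\delta$.** Parametrize $y\in\mathbb R^d$ by the numbers $z_k=\langle y,p_k\rangle$. Then

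$$
y_1=z_1,\qquad y_{k+1}=\frac{z_{k+1}-\gamma z_k}{\varepsilon},\qquad \langle y,c_k\rangle=\frac{\rho z_k-z_{k+1}}{\sqrt2\,\varepsilon}. \tag{5}
$$

Fix $S\subseteq V$. By (5), $y\perp S$ if and only if $z_k=0$ whenever $p_k\in S$, and $z_{k+1}=\rho z_k$ whenever $c_k\in S$.

Join $k$ to $k+1$ whenever $c_k\in S$. The components of this graph on $\{1,\dots,d\}$ are intervals. Each has at most $m$ elements, because $c_k\notin V$ when $m\mid k$. For each component $I=\{i,\dots,j\}$ that contains no index $k$ with $p_k\in S$, define $y^I$ by

$$
z_k=\rho^{k-i}\quad(k\in I),\qquad z_k=0\quad(k\notin I).
$$

These vectors span $S^\perp$.

Let $v\in V\setminus\operatorname{span}S$. Then $\langle y^I,v\rangle\ne0$ for some such $I$. By (5), $v$ is $c_{i-1}$, or $c_j$, or $p_k$ with $k\in I$. In each case $|\langle y^I,v\rangle|\ge1$.

Again by (5), the only coordinates of $y^I$ that can be nonzero satisfy

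$$
|y_i|\le\frac1\varepsilon,\qquad y_{k+1}=z_k\quad(i\le k<j),\qquad |y_{j+1}|\le\frac{z_j}\varepsilon\quad(\text{if }j<d).
$$

Since $z_k\le(1+\varepsilon)^{m-1}\le\exp(1/4)$,

$$
\|y^I\|^2\le\exp(1/2)\Bigl(\frac2{\varepsilon^2}+\frac1{4\varepsilon}\Bigr)\le\frac4{\varepsilon^2}.
$$

Hence $\operatorname{dist}(v,\operatorname{span}S)\ge|\langle y^I,v\rangle|/\|y^I\|\ge\varepsilon/2=\delta$.

**Step 2: $e_2$ is $\frac1{20\varepsilon}$-forceable with $V_2=\{p_1,p_2,c_1\}$.** Write $\alpha=\langle s,e_1\rangle$ and $h=\langle s,e_2\rangle$. Lemma A.1 with $u=p_1$ and $r=0$ lets us reach $h\ge0$.

If $\operatorname{dist}(\alpha,\mathbb Z)<1/7$, present $c_1$ once. This changes $\alpha$ by $\pm1/\sqrt2$, a number whose distance from $\mathbb Z$ exceeds $2/7$. In either case we now have

$$
\operatorname{dist}(\alpha,\mathbb Z)\ge\tfrac17,\qquad h\ge-1 .
$$

While $h<1/(20\varepsilon)$, present $p_1$ until $\alpha\le0$, and then present $p_2$. We show by induction that $p_2$ always receives the sign $+1$.

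Suppose this happened in the first $n$ iterations and the loop has not ended. Each iteration increased $h$ by $\varepsilon$, so $n\varepsilon<1+1/(20\varepsilon)$. Modulo $1$, presenting $p_1$ leaves $\alpha$ unchanged, and adding $p_2$ moves it by $1-\gamma=\varepsilon^2/(1+\gamma)$. The total movement modulo $1$ is therefore less than

$$
\frac{\varepsilon+1/20}{1+\gamma}<\frac1{14}.
$$

Thus $\alpha\le0$ implies $\alpha\le-1/14$, and then $\langle s,p_2\rangle<-\gamma/14+1/20<0$. This completes the induction, and the loop ends with $h\ge1/(20\varepsilon)$.

**Step 3: converting price into memory.** Define

$$
r_1=\frac1{20},\qquad r_{k+1}=\begin{cases}r_k/(2\varepsilon)&\text{if }c_k\in V,\\ 2\gamma r_k&\text{otherwise.}\end{cases}
$$

We prove by induction on $k=1,\dots,d-1$ that $p_{k+1}$ is $r_{k+1}$-forceable with $V_{k+1}$. First reach

$$
\langle s,e_{k+1}\rangle\ge\gamma r_k/\varepsilon. \tag{6}
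$$

This is possible by Step 2 when $k=1$. When $k\ge2$, it follows from the induction hypothesis and Lemma A.1. Vectors of $V_k$ do not affect (6).

*Case 1: $c_k\notin V$.* Then $k\ge m\ge2$, so we can force $\langle s,p_k\rangle\ge r_k$ with $V_k$. Together with (6), this gives $\langle s,p_{k+1}\rangle\ge2\gamma r_k$.

*Case 2: $c_k\in V$.* Let $c_k'=(p_k+e_{k+1})/\sqrt2$, which is orthogonal to $c_k$. Present $p_k$ until $\langle s,p_k\rangle\ge0$. By (6),

$$
\langle s,c_k'\rangle\ge\frac{\gamma r_k}{\sqrt2\,\varepsilon}.
$$

Next present $c_k$ until $\langle s,c_k\rangle\ge0$. This leaves $\langle s,c_k'\rangle$ unchanged. Since

$$
p_{k+1}=\frac{\gamma-\varepsilon}{\sqrt2}\,c_k+\frac{\gamma+\varepsilon}{\sqrt2}\,c_k'
$$

and $\gamma(\gamma+\varepsilon)\ge\gamma^2+\varepsilon^2=1$, we obtain $\langle s,p_{k+1}\rangle\ge r_k/(2\varepsilon)$.

**Step 4: the total gain.** Case 1 occurs at most $(d-1)/m$ times. Its gain is that of Case 2 multiplied by $4\gamma\varepsilon<1$. Since $1/m\le4\varepsilon\le1/4$ and $x^x$ decreases on $(0,1/4]$,

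$$
(4\gamma\varepsilon)^{1/m}\ge(4\gamma\varepsilon)^{4\varepsilon}\ge\gamma\,(1/4)^{1/4}>\tfrac23 .
$$

Therefore

$$
G(V)\ge r_d\ge\frac1{20}\Bigl(\frac23\cdot\frac1{2\varepsilon}\Bigr)^{d-1}=\frac1{20}(6\delta)^{-(d-1)}. \qquad∎
$$

### A.2 Proof of Theorem 4.2

Let $m$ be the least power of two exceeding $4/(1-\delta)$, so that $8\le m\le8/(1-\delta)$. Set $\gamma=2/\sqrt m$, $\varepsilon=\sqrt{1-\gamma^2}$ and $\ell=\lfloor d/m\rfloor$. If $\ell<2$, an orthonormal basis suffices when $K_\delta\le 1/4$. So assume $\ell\ge2$.

Let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric, its entries are $\pm1/\sqrt m$, and $H^2=I$. Take orthonormal vectors $e_{k,i}$ for $k\le\ell$ and $i\le m$, and define

$$
p_{1,i}=e_{1,i},\qquad u_{k,i}=\sum_jH_{ij}\,p_{k,j},\qquad p_{k+1,i}=\gamma u_{k,i}+\varepsilon e_{k+1,i}.
$$

By induction, each block $p_{k,1},\dots,p_{k,m}$ is orthonormal. Let $V$ consist of all blocks together with an orthonormal basis of the orthogonal complement of their span.

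**Step 1: the separation is at least $\delta$.** For a basis, $1/\delta_V$ is the largest norm of a dual basis vector. Given $y$, put $y_k=(\langle y,e_{k,i}\rangle)_i$ and $z_k=(\langle y,p_{k,i}\rangle)_i$. Then $y_1=z_1$ and $y_{k+1}=(z_{k+1}-\gamma Hz_k)/\varepsilon$. Each dual basis vector therefore has squared norm at most $(1+\gamma^2)/\varepsilon^2$. Since $m\ge4/(1-\delta)\ge4(1+\delta^2)/(1-\delta^2)$,

$$
\delta_V^2\ge\frac{m-4}{m+4}\ge\delta^2 .
$$

**Step 2: each block doubles the memory.** Suppose every $u_{k,j}$ is $r$-forceable with the first $k$ blocks. Fix $i$. Since $H^2=I$,

$$
u_{k+1,i}=\gamma p_{k,i}+\varepsilon\sum_jH_{ij}\,e_{k+1,j}. \tag{7}
$$

For $j=1,\dots,m$ in turn, use Lemma A.1 to force

$$
\operatorname{sign}(H_{ij})\,\langle s,e_{k+1,j}\rangle\ge\gamma r/\varepsilon .
$$

The $j$-th stage presents only $p_{k+1,j}$ and vectors of the first $k$ blocks, so it preserves $\langle s,e_{k+1,j'}\rangle$ for $j'\ne j$. Finally, present $p_{k,i}$ until $\langle s,p_{k,i}\rangle\ge0$. By (7), $\langle s,u_{k+1,i}\rangle\ge\gamma\sqrt m\,r=2r$.

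**Step 3: starting from a positive value.** Every $u_{1,j}$ is $0$-forceable with the first block, because its coordinates can be treated separately. Put $\beta=\gamma/\sqrt m=2/m\le1/4$. We claim that $e_{2,1}$ is $(\beta^2/2)$-forceable with the first two blocks.

Write $h=\langle s,e_{2,1}\rangle$ and $\alpha=\langle s,e_{1,1}\rangle$. Reach $h\ge0$ by Lemma A.1. Presenting $p_{2,2}$ changes $\alpha$ by $\pm\beta$ and preserves $h$, so we can arrange $\operatorname{dist}(\alpha,\mathbb Z)\ge\beta/2$.

Next use the first block to force $H_{1j}\langle s,e_{1,j}\rangle\le0$ for all $j$. This changes $\alpha$ by an integer, so $\gamma\langle s,u_{1,1}\rangle\le-\beta^2/2$. If $h<\beta^2/2$, then $\langle s,p_{2,1}\rangle<0$, and presenting $p_{2,1}$ raises $h$ to at least $\varepsilon\ge\beta^2/2$. This proves the claim.

Now run Step 2 with $k=1$ and $r=0$, using the claim for the stage $j=1$. Every $u_{2,i}$ is then $r_2$-forceable with the first two blocks, where $r_2=\varepsilon\beta^2/(2\sqrt m)$. Repeating Step 2 gives

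$$
G(V)\ge2^{\ell-2}r_2\ge\frac{r_2}8\,2^{(1-\delta)d/8}.
$$

Take $K_\delta=r_2/8$, which depends only on $\delta$. ∎

## B Proof of the Upper Bound and Its Consequences

We first show that, at a maximizing flat, the memory cannot overrule the price.

**Lemma B.1.** *Let $U$ attain the maximum in (3) at $s$. If $v\in\pm V$ and $\langle s,v\rangle<\tau$, then $\langle\kappa_U(s),v\rangle\le0$.*

*Proof.* By scaling, assume $\tau=1$. Write $\kappa=\kappa_U(s)$ and $w=w(U)$, and suppose $\langle\kappa,v\rangle>0$. Then $v\notin U$. Decompose $v=v_U+an$, where $v_U\in U$, $n\perp U$ is a unit vector, and $a>0$. Put $b=\|v_U\|=\sqrt{1-a^2}$ and $h=\langle\kappa,n\rangle>0$.

Comparing $U$ with $\{0\}$ in (3) gives $\|\kappa\|^2+w^2\ge\|s\|^2$, that is,

$$
\|s-\kappa\|\le w. \tag{8}
$$

Let $U'=U+\mathbb Rv$. Appending $\pm v$ to an ordered basis that attains $w(U)$ shows, by (2), that $w(U')\ge(w+1)/a$. Also $\|\kappa_{U'}(s)\|^2=\|\kappa\|^2-h^2$. Comparing $U$ with $U'$ in (3) thus gives $h^2\ge w(U')^2-w^2$, and so

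$$
a^2h^2\ge(w+1)^2-a^2w^2=1+2w+b^2w^2\ge(1+bw)^2. \tag{9}
$$

By (8) and (9),

$$
\langle s,v\rangle=ah+\langle s-\kappa,v_U\rangle\ge(1+bw)-bw=1,
$$

which contradicts $\langle s,v\rangle<1$. ∎

### B.1 Proof of Theorem 5.2

Fix a step and let $s(\mu)=s_{t-1}+\mu v_t$. For $0\le\mu<\mu_t$ we have $\langle s(\mu),v_t\rangle<\langle s_t,v_t\rangle\le\tau$.

The function $\mu\mapsto\Phi(s(\mu))$ is a maximum of finitely many polynomials. Its right derivative is the maximum of $2\langle\kappa_U(s(\mu)),v_t\rangle$ over the flats attaining (3) at $s(\mu)$. By Lemma B.1 this is nonpositive on $[0,\mu_t)$, so $\Phi(s_t)\le\Phi(s_{t-1})$. Hence

$$
\|s_t\|^2\le\Phi(s_t)\le\Phi(s_0)\le\|s_0\|^2+\tau^2W(V)^2 .
$$

Greedy is $1$-admissible because $\langle s_t,x_tv_t\rangle\le1$. Thus $G(V)\le W(V)$.

In (2) we have $k\le d$, $a_1=1$ and $\delta_V\le a_j\le1$. Therefore

$$
\omega\le\delta_V^{-(d-1)}\Bigl(1+\sum_{j=0}^{d-2}\delta_V^{\,j}\Bigr)\le\min\Bigl\{d,\ 1+\frac1{1-\delta_V}\Bigr\}\delta_V^{-(d-1)} .
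$$

Finally, $\prod_{j=1}^ka_j$ is the volume spanned by $b_1,\dots,b_k$. Each summand of (2) is thus at most $1/\nu_V$, and $W(V)\le d/\nu_V$. ∎

### B.2 Proof of Theorem 5.3

**Upper bound.** Let $\hat V=\{v/\|v\|:v\in V\}$. A greedy sequence for $V$ is $\Delta$-admissible for $\hat V$. The Gram determinant of linearly independent integer vectors is a positive integer, so $\nu_{\hat V}\ge\Delta^{-d}$. Theorem 5.2 gives $G(V)\le d\,\Delta^{d+1}$. For Boolean vectors, take $\Delta=\sqrt d$.

**Lower bound.** We use two published facts.

- There are invertible $n\times n$ matrices with entries in $\{0,1\}$ whose inverses have an entry of absolute value $n^{(1/2-o(1))n}$ [1].
- Suppose a finite set of vectors has positive inner product with some common vector. Start from $z=0$ and repeatedly add to $z$ a member whose inner product with $z$ is nonpositive. Then after finitely many additions no such member remains [17].

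Let $n=d-3$ and let $B$ be such a matrix. Place its columns $b_1,\dots,b_n$ in the last $n$ coordinates. Let column $j$ of $B^{-1}$ contain the large entry, and choose $\sigma_i\in\{-1,1\}$ with $\sigma_i(B^{-1})_{ij}=|(B^{-1})_{ij}|$.

The adversary can set the first three coordinates of $s$ to either of $(\pm1,0,0)$ without changing the others. Since $s$ is integral, presenting $e_1,e_2,e_3$ suitably often makes them zero. Presenting $e_1$ then gives $(\theta,0,0)$ for some $\theta=\pm1$. If the sign is wrong, presenting $e_1+e_2$, $e_2+e_3$ and $e_1+e_3$ produces

$$
(\theta,0,0)\to(0,-\theta,0)\to(0,0,\theta)\to(-\theta,0,0).
$$

Let $z$ denote the last $n$ coordinates of $s$. While $\sigma_i\langle z,b_i\rangle\le0$ for some $i$, set the first coordinate to $-\sigma_i$ and present $e_1+b_i$. Then $\sigma_i\langle s,e_1+b_i\rangle\le-1$, so greedy adds $\sigma_ib_i$ to $z$.

The vectors $\sigma_ib_i$ are linearly independent, so the second fact applies and the process ends. By integrality, we then have $\sigma_i\langle z,b_i\rangle\ge1$ for all $i$. Consequently

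$$
z_j=\sum_i(B^{-1})_{ij}\langle z,b_i\rangle\ge\sum_i|(B^{-1})_{ij}|\ge d^{(1/2-o(1))d}. \qquad∎
$$

### B.3 Proof of Theorem 5.4

In both directions we index the prices backward in time. If $\kappa_{t-1}=\kappa_t-\lambda_tv_t$ and $s_t=s_{t-1}+\mu_tv_t$, then

$$
\langle\kappa_t,s_t\rangle-\langle\kappa_{t-1},s_{t-1}\rangle=\lambda_t\langle s_t,v_t\rangle+\mu_t\langle\kappa_{t-1},v_t\rangle. \tag{10}
$$

**Imbalance is at most switching cost.** Let $s_0=0,\dots,s_T\ne0$ be $1$-admissible. Set $\kappa_T=s_T/\|s_T\|$ and $\lambda_t=\max\{\langle\kappa_t,v_t\rangle,0\}$. Each backward step is either stationary or a projection onto $v_t^\perp$, and $\langle\kappa_{t-1},v_t\rangle\le0$. The right side of (10) is therefore at most $\lambda_t$. Summing gives $\|s_T\|\le\sum_t\lambda_t\le\Lambda(V)$.

**Switching cost is at most imbalance.** Let $\kappa_T,\dots,\kappa_0$ be successive projections of a unit vector $\kappa_T$. Orient each normal $v_t\in\pm V$ so that $\lambda_t=\langle\kappa_t,v_t\rangle\ge0$. Set $s_0=0$ and $\mu_t=\max\{1-\langle s_{t-1},v_t\rangle,0\}$. After stationary steps are removed, $(s_t)$ is $1$-admissible.

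In every round, $\langle s_t,v_t\rangle\ge1$ and $\langle\kappa_{t-1},v_t\rangle=0$. The right side of (10) is therefore at least $\lambda_t$. Summing gives $\sum_t\lambda_t\le\langle\kappa_T,s_T\rangle\le\|s_T\|$.

This proves the equality. Greedy is $1$-admissible, so $G(V)\le\Lambda(V)$, and Theorem 5.2 gives $\Lambda(V)\le W(V)$. ∎
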